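# The Monte Carlo Rate of Markov Chain GANs with Fewer Latent Variables than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Chain GAN (MCGAN) method of Mücke, Sanderse, Bohté and Oosterlee solves Bayesian inverse problems by running a Markov chain in the latent space of a generator. Every latent dimension allows the prior to be approximated in the Wasserstein distance. We ask how fast the averages along the chain can converge when there are $k$ latent variables and $d\ge k$ observations, and the generator is chosen as well as possible. For isotropic random walk Metropolis sampling, small noise and $d\ge3$, we determine the answer up to constants. After $n$ steps, the optimal error relative to the noise level is $n^{-1/d}$ for $k\le2$ and $n^{-(k-1)/(2(d-1))}$ for $3\le k\le d$. Thus the usual rate $n^{-1/2}$ is attainable exactly when there is a latent variable for every observation, however large the dimension of the prior. The lower bound holds for all accurate measurable generators, and ReLU networks attain it. We also prove a lower bound for general reversible samplers in terms of their jump length.

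## 1. Introduction

Bayesian inversion of a physical model is expensive because the unknown has many components and each likelihood evaluation requires a PDE solve. Generative adversarial networks (GANs) address the first difficulty by describing the prior through a few latent variables, on which Markov chain Monte Carlo (MCMC) is then performed [2, 3]. The MCGAN method [1] also addresses the second. Its generator produces the state together with the parameters, so the sensors can be read directly from the output. The small latent dimension is presented there as a source of speed, and the lack of a rule for choosing it as a drawback.

Existing theory does not supply such a rule. Stability results bound the error of the posterior by that of the prior [1, 4, 5]. Space-filling constructions make the prior error arbitrarily small with a single latent variable, at a price that has been studied in terms of network size [6, 7, 8]. Neither kind of result concerns the Markov chain.

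On the sampling side, experiments show that the nonlinearity of a generator can hinder inversion [9]. Slow convergence has been proved for certain posteriors from a cold start [10] and for chains with small acceptance probabilities [11], and anomalous scaling has been proved for rough targets [12]. In the other direction, suitable random walks remain efficient as a posterior concentrates around a nondegenerate point [13]. All these works take the target distribution as given. In MCGAN, one posterior has many latent representations, so a slow chain might only indicate a poor generator.

In this paper, we optimize over the generator. We show that having fewer latent variables than observations changes the exponent of the Monte Carlo error, and we find the optimal exponent for random walk Metropolis sampling. The error is measured on a physical output. This matters because a chain can fail to mix between latent copies of the same state and still give correct answers. We are not aware of an earlier lower bound on this error that holds for all generators of a given latent dimension.

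The lower bounds combine Tweedie's formula [14], the resolvent description of ergodic averages used by Kipnis and Varadhan [15], and classical maximal function arguments [16]. The upper bound uses a layout of thin wires in the spirit of Kolmogorov and Barzdin; see [17, 18].

Section 2 fixes the setting. Section 3 states the theorems, Section 4 relates them to the test cases of [1], and Section 5 concludes. The proofs are in the appendices.

## 2. Notation, Problem Setting, and Preliminaries

We write $k$ for the latent dimension and $d\ge3$ for the number of scalar observations. The standard normal density on $\mathbb R^k$ is $\varphi_k$, the Lebesgue measure of a set $A$ is $|A|$, and $W_1$ is the Wasserstein-1 distance. Positive constants $c,C$ may change from line to line. They depend only on $k$, $d$, and the quantities $p_h$ and $\mathrm{Lip}(h)$ introduced below.

### 2.1. Problem Setting

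The vector $U$ of state and parameters has a prior $P_0$ on a compact set $E\subset\mathbb R^{N_u}$. The data are
$$Y=h(U)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad 0<\sigma\le\tfrac12,$$
where $h:\mathbb R^{N_u}\to\mathbb R^d$ is Lipschitz and $\xi$ is independent of $U$. We use two assumptions, both of which exclude redundant sensors. The second implies the first.

- **(A)** $h(U)$ has a bounded density $p_h$ of bounded variation on $\mathbb R^d$.
- **(B)** $h(U)$ has a density $p_h$ that is Lipschitz and positive on $[0,1]^d$ and zero elsewhere.

A *generator* is any Borel map $G:\mathbb R^k\to\mathbb R^{N_u}$. With $Z\sim\mathcal N(0,I_k)$, we set
$$\varepsilon=W_1\big(\mathrm{Law}(G(Z)),P_0\big),\qquad \Delta=\sigma+\varepsilon/\sigma .$$
Thus $\Delta$ is small when the noise is small and the generator error is well below the noise. The latent posterior has density
$$\pi_y(z)\propto\exp\Big(-\frac{|y-h(G(z))|^2}{2\sigma^2}\Big)\varphi_k(z).$$

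### 2.2. Markov Chain Monte Carlo Methods

A *sampler* is a family of Markov kernels $K_y$, measurable in $y$, such that $K_y$ is reversible for $\pi_y$ and positive semidefinite on $L^2(\pi_y)$. Any reversible chain acquires the second property if only every other state is kept.

A *random walk Metropolis (RWM) sampler* proposes $z'$ with density $q(z'-z)$ and accepts with probability $\min\{1,\pi_y(z')/\pi_y(z)\}$. Here $q$ is any mixture of the laws $\mathcal N(0,s^2I_k)$, $s>0$, and it may depend on $y$. This includes Student and Cauchy proposals and random step sizes. These kernels are positive semidefinite (cf. [19, Lemma 3.1]), because $q$ is positive definite and $\min(a,b)=\int_0^\infty 1_{a>s}1_{b>s}\,ds$.

We grant the chain a perfect burn-in, so that $Z_1,Z_2,\dots$ is stationary with kernel $K_y$. Its error on the posterior mean of the sensor readings, in units of the noise, is
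$$\mathrm{err}_n(y)=\frac1\sigma\Big(\mathbb E\Big|\frac1n\sum_{t=1}^n h(G(Z_t))-\int h\circ G\,d\pi_y\Big|^2\Big)^{1/2}.$$
We average over the real data by setting
$$\mathrm{Err}_n=\mathbb E\min\{1,\mathrm{err}_n(Y)\}.$$
The truncation strengthens the lower bounds, and the upper bound holds without it.

## 3. Convergence Rates in the Latent Space

The optimal exponent turns out to be
$$\beta=\beta(k,d)=\begin{cases}\dfrac1d,&k=1,2,\\[2mm] \dfrac{k-1}{2(d-1)},&3\le k\le d,\\[2mm] \dfrac12,&k>d.\end{cases}$$

### 3.1. A Lower Bound for Every Generator

**Theorem 1.** *Assume (A) and $k\le d$. For every generator, every RWM sampler and every $n\le\sigma^{-(d-1)}$,*
$$\mathrm{Err}_n+\Delta\ \ge\ c\,n^{-\beta}.$$

Appendix B contains the proof.

The bound is informative until $n$ reaches the order $\Delta^{-1/\beta}$, subject to the stated restriction. For $k\ge3$ that restriction costs nothing, since $1/\beta\le d-1$. A central limit theorem may apply to longer runs, but its constant must then be large.

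**Corollary.** *Assume (A), $3\le k\le d$ and $\Delta\le c$. For every RWM sampler, the asymptotic standard deviation $s(y)=\lim_n\sqrt n\,\mathrm{err}_n(y)\in[0,\infty]$ satisfies*
$$\mathbb E\,s(Y)\ge c\,\Delta^{-(d-k)/(k-1)}.$$

Indeed, all autocovariances are nonnegative, so $\sqrt n\,\mathrm{err}_n$ increases with $n$. Let $c_*\le1$ be the constant of Theorem 1 and take $n=\lfloor(c_*/2\Delta)^{1/\beta}\rfloor$. Then $\mathbb E\,s(Y)\ge\sqrt n\,\mathrm{Err}_n\ge \frac12c_*n^{1/2-\beta}$, which is the claim.

**Remark.** The mean of the readings serves as a test of the chain. By duality, the root mean square $W_1$ distance between the empirical law of the $G(Z_t)$ and the generated posterior is at least $\sigma\,\mathrm{err}_n/\mathrm{Lip}(h)$. Also, measuring the error against the real posterior mean only adds a squared bias to the mean squared error.

### 3.2. Generators that Attain the Bound

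**Theorem 2.** *Assume (B). Let $k\ge1$, $n\le\sigma^{-1/\beta}$ and $\varepsilon_0>0$. There are a ReLU network $G$ with $\varepsilon\le\varepsilon_0$ and an RWM proposal, independent of $y$, such that*
$$\mathbb E\,\mathrm{err}_n(Y)\le C\,n^{-\beta}.$$
*The same chain estimates the real posterior mean of the whole vector $U$ with root mean squared error at most $C\,\mathrm{diam}(E)\,n^{-\beta}$, on average over $Y$.*

The construction is given in Appendix C.

Together, the theorems answer our question. Under (B), for every $n$ and all sufficiently small $\sigma$,
$$c\,n^{-\beta}\le\inf_{G:\ \varepsilon\le\sigma^2}\ \inf_{\text{RWM}}\ \mathrm{Err}_n\le C\,n^{-\beta}\qquad(k\le d).$$
The dimension of the prior does not appear. The generator may oscillate arbitrarily in the unobserved components, since they never enter the acceptance probability.

The following count explains the exponent for $k\ge3$, although it is not the proof. Divide the space of readings into cells of side $\sigma$. An error of $1/r$ requires adjacent cells to communicate throughout boxes of $r^d$ cells. Suppose each cell occupies a connected latent set made of $L$ sites, each the size of one step. A box then has volume $r^dL$ and diameter $O(rL)$, which forces $L\gtrsim r^{(d-k)/(k-1)}$. Crossing a cell takes $L^2$ steps, and $r^2$ crossings are needed. Hence $n\approx(rL)^2\approx r^{1/\beta}$.

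### 3.3. Hamiltonian and Other Reversible Samplers

The experiments in [1] use Hamiltonian Monte Carlo with the No-U-Turn Sampler [20]. One iteration of such a method can travel far, so its length has to be counted. We call $\ell>0$ a *resolution* of $G$ if
$$\mathbb P\big(|h(G(Z+\ell V))-h(G(Z))|\le\sigma\big)\ge\tfrac12,$$
where $V$ is uniform on $[-\frac12,\frac12]^k$ and independent of $Z\sim\mathcal N(0,I_k)$. If $h\circ G$ is Lipschitz, then $\sigma/(\sqrt k\,\mathrm{Lip}(h\circ G))$ is a resolution.

**Theorem 3.** *Assume (A) and $k\le d$. Let $\ell$ be a resolution of $G$, and let $m\ge1$. Every sampler with $\mathbb E|Z_2-Z_1|^2\le m^2\ell^2$ for all $y$ satisfies, for all $n$,*
$$\mathrm{Err}_n+\Delta\ \ge\ c\,(nm)^{-k/(d+k)}.$$

This is proved in Appendix D.

For an integrator that moves $O(\ell)$ per gradient evaluation, one may take $m$ of the order of the number of evaluations per iteration. Then $nm$ is the total work, and its exponent is below $1/2$ whenever $k<d$.

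## 4. Examples

The table lists the exponents for $d=100$.

| $k$ | 2 | 3 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| Optimal RWM exponent $\beta$ | 1/100 | 1/99 | 1/22 | 49/198 | 1/2 |
| Upper limit $k/(d+k)$ from Theorem 3 | 1/51 | 3/103 | 1/11 | 1/3 | 1/2 |

**Linear source identification.** Suppose the source coefficients are uniform on a cube and the readings depend on them through a linear map of rank $d$. Then $p_h$ is log-concave, so (A) holds and both lower bounds apply.

**Darcy flow.** This test case of [1] has 1089 random coefficients, 100 sensors and 150 latent variables. It lies on the favorable side of the threshold, despite the strong compression of the prior. With 400 sensors, the formula would give $\beta=149/798\approx0.19$. The comparison is only illustrative, as we have not verified our assumptions for that model.

**Leakage detection.** Here 512 readings are determined by two parameters, so (A) fails. The theorems therefore do not conflict with the success of 50 latent variables reported in [1].

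## 5. Conclusion

We have determined the best small-noise Monte Carlo rate of random walk Metropolis sampling in a latent space of given dimension. Reducing that dimension to the number of nonredundant observations need not cost anything in the rate. Below that number the rate deteriorates for every accurate generator, whatever its size or training.

The results have the following limits:

- They concern one stationary chain and an average over the data. They make no claim about a specially chosen starting point.
- The constants depend on $k$ and $d$.
- The generator of Theorem 2 depends on $h$, $\sigma$ and $n$, and we do not claim that adversarial training finds it.
- Preconditioned and Hamiltonian samplers are covered only by Theorem 3. Their optimal exponents remain open.

## Appendix A. Auxiliary Results

We use three standard facts [16].

- *Sobolev inequality:* $\|f\|_{d/(d-1)}\le C\|\nabla f\|_1$ for $f\in W^{1,1}(\mathbb R^d)$.
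- *Maximal inequality:* for a finite measure $\mu$ on $\mathbb R^k$, the set where $\sup_R R^{-k}\mu(B(\cdot,R))>s$ has measure at most $C\mu(\mathbb R^k)/s$.
- *Vitali's lemma:* a family of balls with bounded radii has a disjoint subfamily whose fivefold dilates cover its union.

The Dirichlet form of a stationary chain is $\mathcal E(v)=\frac12\mathbb E|v(Z_2)-v(Z_1)|^2$.

**Lemma 1.** *Consider a reversible, positive semidefinite kernel with stationary law $\pi$. For a vector-valued $f\in L^2(\pi)$ of mean zero, put*
$$\|f\|_*=\sup\Big\{\int f\cdot v\,d\pi:\ \int|v|^2d\pi+n\,\mathcal E(v)\le1\Big\}.$$
*Then $\frac14\|f\|_*^2\le\mathbb E\big|\frac1n\sum_{t\le n}f(Z_t)\big|^2\le3\|f\|_*^2$.*

*Proof.* Let $\mu_f$ be the spectral measure of $f$, which lives on $[0,1]$. The middle quantity is $\int F_n\,d\mu_f$, where $F_n(x)=n^{-2}\sum_{i,j\le n}x^{|i-j|}$. Also, $\|f\|_*^2=\int(1+n(1-x))^{-1}d\mu_f$.

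The upper bound follows from $F_n\le1$ and $n(1-x)F_n\le2$. Terms with $|i-j|\le1/(2(1-x))$ are at least $\frac12$, by Bernoulli's inequality. Hence $F_n\ge\frac12\min\{1,1/(2n(1-x))\}$, which gives the lower bound. ∎

In Appendices A, B and D, we measure data in units of $\sigma$ and put $g=h\circ G/\sigma$. Let $\kappa$ be the probability density on $\mathbb R^d$ proportional to $e^{-|x|}$. Define
$$j_y(z)=\varphi_d(y-g(z))\varphi_k(z),\qquad J_y=\int\kappa(y-y')j_{y'}\,dy',$$
$$Q(y)=\int j_y\,dz,\qquad S(y)=\int J_y\,dz.$$
Then $Q$ and $S$ are probability densities, and $\pi_y=j_y/Q(y)$. We write $D_y=Q(y)\mathcal E_y$, where $\mathcal E_y$ is the Dirichlet form of $K_y$. Gradients of $j_y$ and $J_y$ are taken in $y$.

The function $\log\kappa$ is 1-Lipschitz, and $\kappa*\varphi_d$ is comparable to $e^{-|x|}$. Consequently,
$$J_{y'}\le e^{|y-y'|}J_y,\qquad (1+|g-y|^2)\,j_y\le CJ_y,\tag{A.1}$$
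$$j_y^{1/2}\le j_y^{1/d}\le CJ_y\quad\text{on }[-3,4]^k.\tag{A.2}$$

Let $Q^r$ be the density of the real rescaled data. By (A), $\sup Q^r\le C\sigma^d$ and $\|\nabla Q^r\|_1\le C\sigma$. Coupling two probability measures shows that $\|\chi*\mu-\chi*\mu'\|_1\le\|\nabla\chi\|_1W_1(\mu,\mu')$. Apply this with $\chi$ equal to $\varphi_d$ and to its partial derivatives, and use $\|\kappa*Q-Q\|_1\le C\|\nabla Q\|_1$. The result is
$$\|Q-Q^r\|_1+\|\nabla Q\|_1+\|S-Q\|_1\le C\Delta.\tag{A.3}$$

The next lemma says that an accurate chain forces the posterior to respond weakly to the data, when it is tested against functions that the chain changes slowly.

**Lemma 2.** *For every sampler there is a measurable $\omega:\mathbb R^d\to[0,1]$ with $\int\omega S\le C(\mathrm{Err}_n+\Delta)$ such that, for all $y$ and all bounded $v:\mathbb R^k\to\mathbb R^d$,*
$$\Big|\int v\cdot\nabla j_y\,dz\Big|\le C\,\omega(y)\,S(y)^{1/2}\Big(\int|v|^2j_y\,dz+nD_y(v)\Big)^{1/2}.$$
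*On $X_0=\{Q>2\sup Q^r\}$, the term $nD_y(v)$ may be omitted.*

*Proof.* Set $\omega=1$ on $X_0$ and $\omega=\min\{1,\mathrm{err}_n+|\nabla Q|/Q\}$ elsewhere. Since $Q\le2(Q-Q^r)$ on $X_0$, the bound on $\int\omega S$ follows from (A.3).

We have $\nabla j_y=(g-y)j_y$. Where $\omega=1$, Cauchy–Schwarz and (A.1) give the claim without $D_y$. Elsewhere, let $\bar g=\int g\,d\pi_y$. Tweedie's formula $\bar g-y=\nabla Q/Q$ and Lemma 1 give
$$\Big|\int v\cdot(g-y)\,d\pi_y\Big|\le\Big(2\,\mathrm{err}_n+\frac{|\nabla Q|}{Q}\Big)\Big(\int|v|^2d\pi_y+n\mathcal E_y(v)\Big)^{1/2}.$$
Multiply by $Q$ and use $Q\le CS$. ∎

## Appendix B. Proof of Theorem 1

Put $I=[0,1)^k$ and $\psi_{w,\rho}(z)=(1-|z-w|/\rho)_+$. We first show that where the posterior is sparse, such a bump can be adjusted to change slowly under all RWM proposals.

**Lemma 3.** *Let $w\in I$ and $\rho,t\in(0,1]$. Suppose that $\int_{B(w,R)}J_y\le aR^k$ for $\rho\le R\le3$, and put $M=\int_{B(w,3\rho)}J_y$. There is $\tilde\psi:\mathbb R^k\to[0,1]$, vanishing outside $B(w,2\rho)$, such that $|\tilde\psi-\psi_{w,\rho}|\le t$ and, for every RWM sampler,*
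$$D_y(\tilde\psi)\le CM\Big(a+1_{k\ge3}\,(a/t)^{2/(k-1)}+Q(y)^{1-1/d}\Big).$$

*Proof.* For $k\le2$, take $\tilde\psi=\psi_{w,\rho}$. For $k\ge3$, let $\mu_l$ be the $l$-th coordinate marginal of $1_{B(w,3\rho)}J_y\,dz$. By the maximal inequality on $\mathbb R$, the set
$$\Lambda_l=\{x:\ \mu_l([x-s,x+s])\le CsM/(t\rho)\text{ for all }s>0\}$$
has a complement of length at most $t\rho/k$, if $C$ is large enough. Define $T(z)_l=w_l+\int_{w_l}^{z_l}1_{\Lambda_l}$ and $\tilde\psi=\psi_{w,\rho}\circ T$. The map $T$ is 1-Lipschitz and $|T(z)-z|\le t\rho$. So $\tilde\psi$ is $\rho^{-1}$-Lipschitz and has the stated support and approximation properties.

The proposal density is radially decreasing, and is therefore a mixture of uniform densities on centered balls. It suffices to bound, uniformly in $s>0$,
$$D^s=s^{-k}\int_{B(w,2\rho)}\int_{B(z,s)}|\tilde\psi(z)-\tilde\psi(z')|^2\min\{j_y(z),j_y(z')\}\,dz'\,dz.$$

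If $s>1$, then (A.2) gives
$$D^s\le C\int_{B(w,2\rho)}\min\{j_y,Q\}\le CQ^{1-1/d}\int_{B(w,2\rho)} j_y^{1/d}\le CQ^{1-1/d}M.$$

For $s\le1$, (A.2) bounds the minimum in $D^s$ by $CJ_y(z)J_y(z')$. If $\rho<s\le1$, then $z'\in B(w,3s)$, and so $D^s\le CaM$.

Finally, let $s\le\rho$. Both points lie in $B(w,3\rho)$, and $M\le Ca\rho^k$. For $k\le2$,
$$D^s\le C(s/\rho)^2s^{-k}M^2\le CaM.$$
For $k\ge3$, we use
$$|T(z)_l-T(z')_l|^2\le s\int_{\Lambda_l}1\{x\text{ lies between }z_l\text{ and }z'_l\}\,dx.$$
Since $\int\mu_l([x-s,x+s])\,dx=2sM$, it follows that
$$D^s\le\frac{Cs^{1-k}}{\rho^2}\sum_l\int_{\Lambda_l}\mu_l([x-s,x+s])^2dx\le\frac{Cs^{3-k}M^2}{t\rho^3}\le C\Big(\frac s\rho\Big)^{3-k}\frac atM.$$
The Lipschitz bound also gives $D^s\le C(s/\rho)^2M$. The geometric mean of these two bounds, with weights $\frac2{k-1}$ and $\frac{k-3}{k-1}$, is $C(a/t)^{2/(k-1)}M$. ∎

*Proof of Theorem 1.* Put $r=r_0n^\beta$ and $\lambda=r^{-d}$, where $r_0\ge1$ is a large constant. We may assume $\Delta\le c_0/r$ for a small constant $c_0$, since otherwise there is nothing to prove. Then $\sup Q^r\le\lambda/2$. On $X=\{S>\lambda\}$ we thus have $S\le2(S-Q^r)$, and so
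$$\int_XS\le C\Delta.\tag{B.1}$$
Define
$$A_\rho(y,w)=\rho^{-k}\int\psi_{w,\rho}J_y\,dz,\qquad P_L=\max_{i\in\mathbb Z,\ i\ge-L}A_{2^i},\qquad P=\sup_LP_L.$$
The maximum exists because $0<A_\rho\le\rho^{-k}S$. By (A.1), $\log P_L$ is 1-Lipschitz in $y$. We will estimate the variation in $y$ of $P_L$ between the levels $\lambda$ and $2\lambda$, first from below and then from above.

**Step 1: the superlevel sets are large.** We claim that $b(w)=|\{y:P(y,w)>2\lambda\}|$ is at least $c_1/\lambda$ on a subset of $I$ of measure at least $\frac14$.

Suppose instead that $W=\{w\in I:b(w)<c_1/\lambda\}$ has measure greater than $\frac34$. Remove from $I$ all dyadic subcubes in which $W$ has relative measure less than $\frac12$. Their union has measure at most $2|I\setminus W|$, so the remaining set $I'$ has $|I'|\ge\frac12$.

There is a constant $C_1\ge1$ such that $P(y,\cdot)>2\lambda$ throughout any cube on which $J_y$ has average greater than $C_1\lambda$. For $y\notin X$, the average over $I$ is at most $\lambda$. Hence the maximal dyadic subcubes of $I$ with average greater than $C_1\lambda$ have average at most $2^kC_1\lambda$. They cover $I\cap\{J_y>C_1\lambda\}$ up to a null set. Each one that meets $I'$ has at least half its volume in $W$. Therefore
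$$\lambda\,|\{w\in W:P(y,w)>2\lambda\}|\ge c\int_{I'}J_y\,1\{J_y>C_1\lambda\}\,dz.$$
For $z\in I$ and $|y-g(z)|\le1$, the value $J_y(z)$ exceeds a positive constant. This constant exceeds $C_1\lambda$ when $r_0$ is large. Integrating over $y\notin X$ and using (B.1) now gives $c_1\ge\lambda\int_Wb\ge c-C\Delta$. This is false when $c_0$ and $c_1$ are small, which proves the claim.

**Step 2: a lower bound on the variation.** Put
$$V(y)=\int_{\{w\in I:\ \lambda<P_L(y,w)<2\lambda\}}|\nabla_yP_L(y,w)|\,dw.$$
For each $w$, the function $\min\{1,(P_L(\cdot,w)/\lambda-1)_+\}$ is Lipschitz. It has compact support because $P_L\le2^{kL}S$ and $S$ vanishes at infinity. The Sobolev inequality gives
$$\int V\,dy\ge c\lambda\int_I|\{y:P_L(y,w)>2\lambda\}|^{1-1/d}\,dw.$$
By Step 1 and monotone convergence, we can fix $L$ so large that
$$\int V\,dy\ge c\lambda^{1/d}=c/r.\tag{B.2}$$
No constant below depends on $L$.

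**Step 3: an upper bound on the variation.** For fixed $y$ and $\tau>0$, let $\Omega_\tau$ be the set of $w\in I$ at which $\lambda<P_L<2\lambda$ and $\nabla_yP_L$ exists and has norm greater than $\tau\lambda$. Then $V(y)=\int_0^\infty\lambda|\Omega_\tau|\,d\tau$. The maximal inequality gives
$$\lambda|\Omega_\tau|\le CS(y).\tag{B.3}$$
As $\Omega_\tau$ is empty for $\tau\ge2$, (B.1) implies $\int_XV\le C\Delta$.

Now let $y\notin X$, and suppose that $\Omega_\tau$ is nonempty. For each $w\in\Omega_\tau$, choose a radius $\rho$ attaining $P_L(y,w)$. It satisfies $\rho<1$, because $\lambda<\rho^{-k}S(y)$. Also $\nabla_yP_L=\nabla_yA_\rho$ at $(y,w)$, because $P_L-A_\rho$ has a minimum there. Using a dyadic radius in $[2R,4R)$, we see that
$$\int_{B(w,R)}J_y\le C\lambda R^k\qquad(R\ge\rho).\tag{B.4}$$

Vitali's lemma selects finitely many such pairs $(w_i,\rho_i)$ for which the balls $B_i=B(w_i,3\rho_i)$ are disjoint and
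$$\lambda|\Omega_\tau|\le CH,\qquad H:=\lambda\sum_i\rho_i^k.$$
Let $\nu_i$ be the unit vector along $\nabla_yA_{\rho_i}(y,w_i)$, and put $v=\sum_i\nu_i\psi_{w_i,\rho_i}$. Then
$$\tau H\le\int v\cdot\nabla J_y\,dz=\int\kappa(y-y')\int v\cdot\nabla j_{y'}\,dz\,dy'.\tag{B.5}$$

Fix $\eta\in(0,1)$, set $t=\eta/r$, and let $C_\eta$ denote constants that may also depend on $\eta$. For a given $y'$, write $x=|y-y'|$. By (A.1) and (B.4), Lemma 3 applies at $y'$ to each $(w_i,\rho_i)$ with $a=Ce^x\lambda$. Let $\tilde v=\sum_i\nu_i\tilde\psi_i$ be the resulting function. The definition of $\beta$ gives
$$a\le Ce^x/n,\qquad (a/t)^{2/(k-1)}\le C_\eta e^xr^{-2(d-1)/(k-1)}\le C_\eta e^x/n\quad(k\ge3).$$
For $y'\notin X_0$, we also have $Q(y')^{1-1/d}\le C\sigma^{d-1}\le C/n$. Since the supports are disjoint, $D_{y'}(\tilde v)\le2\sum_iD_{y'}(\tilde\psi_i)$. Lemma 2 therefore yields, for every $y'$,
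$$\Big|\int\tilde v\cdot\nabla j_{y'}\,dz\Big|\le C_\eta\,\omega(y')\big(e^xS(y')M'\big)^{1/2},\qquad M'=\sum_i\int_{B_i}J_{y'}.$$
We have $M'\le Ce^xH$, $M'\le S(y')$ and $S(y)\le e^xS(y')$. Hence
$$M'\le C(e^xH)^{1/4}S(y')^{3/4}\le Ce^{x/2}\big(H/S(y)\big)^{1/4}S(y').$$
Moreover, $|v-\tilde v|\le t$ on $\bigcup B_i$, and both functions vanish elsewhere. So
$$\Big|\int v\cdot\nabla j_{y'}\,dz\Big|\le t\int_{\bigcup B_i}|\nabla j_{y'}|\,dz+C_\eta e^{3x/4}\Big(\frac H{S(y)}\Big)^{1/8}\omega(y')S(y').$$

Insert this into (B.5). Because $\kappa*|\nabla\varphi_d|\le C\kappa*\varphi_d$, the first term contributes at most $Ct\int_{\bigcup B_i}J_y\le C_2tH$. Thus
$$\tau H\le C_2tH+C_\eta\Big(\frac H{S(y)}\Big)^{1/8}\Xi(y),\qquad \Xi(y)=\int e^{-|y-y'|/4}\omega(y')S(y')\,dy'.$$
For $\tau\ge2C_2t$, it follows that
$$\lambda|\Omega_\tau|\le CS(y)\Big(\frac{C_\eta\Xi(y)}{\tau S(y)}\Big)^{8/7}.$$
Combining this with (B.3) and integrating in $\tau$, we find $V(y)\le CtS(y)+C_\eta\Xi(y)$ for $y\notin X$.

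**Step 4: conclusion.** Integrating in $y$, and using (B.2) and Lemma 2, gives
$$\frac cr\le\frac{C\eta}r+C_\eta(\mathrm{Err}_n+\Delta).$$
Here $c$ and $C$ do not depend on $\eta$. Choosing $\eta$ small completes the proof. ∎

## Appendix C. Proof of Theorem 2

We first build a measurable generator on the torus $\mathbb T^k=(\mathbb R/\mathbb Z)^k$, with uniform latent prior and periodized proposal density $q$. The resulting kernel is again positive semidefinite.

### C.1. Reduction to a Layout Problem

Under (B), the triangular map formed from the successive conditional distribution functions of $p_h$ is Lipschitz, with diagonal derivatives bounded below. Its inverse $F$, the Knothe–Rosenblatt map, is therefore a bi-Lipschitz bijection of $[0,1]^d$ that carries the uniform law to $p_h$.

Let $N$ be an integer with $1/\sigma\le N\le C/\sigma$. The *cells* $C_i$ are the images under $F$ of the $N^d$ closed grid cubes of side $1/N$. Each has probability $N^{-d}$, diameter at most $C\sigma$, and volume at least $c\sigma^d$. A *bond* $b=\{i,i'\}$ is a pair of cells whose cubes share a face.

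A *layout* is a partition of $\mathbb T^k$ into sets $A_i$ of measure $N^{-d}$. Given a layout, choose a Borel map $G_0$ that sends $A_i$ into $E\cap h^{-1}(C_i)$ and carries the uniform law on $A_i$ to $P_0(\cdot\mid h\in C_i)$. Then $G_0$ generates $P_0$ exactly.

Put $A_b=A_i\cup A_{i'}$, and let $o_b(v)^2$ be the average of $|v(z)-v(z')|^2$ over $A_b\times A_b$. Let $\Theta_b$ be the least constant such that, for all $v$,
$$o_b(v)^2\le\Theta_b\,N^d\iint_{A_b\times A_b}|v(z)-v(z')|^2q(z-z')\,dz\,dz'.$$
Finally, set $\theta_b=\min\{1,\Theta_b/n\}^{1/2}$.

**Lemma 4.** *The chain on the torus satisfies*
$$\mathbb E\,\mathrm{err}_n(Y)\le C\sigma+CN^{-d}\sum_b\theta_b.$$
*The same bound holds for the error in the mean of $G_0/\mathrm{diam}(E)$.*

*Proof.* The posterior density of $h(U)$ is at most a constant times a product of truncated normal densities, each with variance at most $\sigma^2$. So both errors are at most $C$ for every $y$. The event $Y\notin[0,1]^d$ has probability at most $C\sigma$, and it contributes at most $C\sigma$.

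Fix $y\in[0,1]^d$. Put $t_i=\mathrm{dist}(y,C_i)/\sigma$ and $t_b=\max_{i\in b}t_i$. The normalizing constant of $\pi_y$ is comparable to $\sigma^d$, so
$$cN^de^{-(t_i+C)^2/2}\le\pi_y\le CN^de^{-t_i^2/2}\quad\text{on }A_i.$$
Suppose that $\int|v|^2d\pi_y+n\mathcal E_y(v)\le1$. Using each of the two terms in turn gives
$$o_b(v)\le Ce^{(t_b+C)^2/4}\theta_b.$$

Choose a cell $C_{i_0}$ containing $y$, and let $v_0$ be the Lebesgue average of $v$ on $A_{i_0}$. Consider the segment from $y$ to a nearest point of $C_i$. The cells meeting it are connected through bonds, and they lie within distance $\sigma t_i$ of $y$. Apply the triangle inequality along a simple path of these cells, with an independent uniform point in each of their latent sets. For $i=i_0$, use any bond at $i_0$. We obtain
$$N^d\int_{A_i}|v-v_0|\,dz\le Ce^{(t_i+C)^2/4}\sum_{b:\ t_b\le t_i+C}\theta_b.$$

Let $f$ be $h\circ G_0/\sigma$ or $G_0/\mathrm{diam}(E)$, centered under $\pi_y$. Then $|f|\le C(1+t_i)$ on $A_i$. At most $C(1+t)^d$ cells have $t_i\le t$, so
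$$\Big|\int f\cdot v\,d\pi_y\Big|\le C\sum_i(1+t_i)e^{-t_i^2/2+(t_i+C)^2/4}\sum_{b:\ t_b\le t_i+C}\theta_b\le C\sum_b\theta_be^{-t_b^2/8}.$$
Now apply Lemma 1 and integrate over $y$. The density of $Y$ is bounded and $\int e^{-t_b^2/8}dy\le CN^{-d}$, which gives the claim. ∎

Since $\sigma\le n^{-\beta}$, it remains to arrange that $N^{-d}\sum_b\theta_b\le Cn^{-\beta}$. Latent coordinates that $G_0$ ignores do not affect the output chain. We therefore need only treat $k=1$ and $3\le k\le d$.

### C.2. One Latent Variable

Take $N$ to be a power of two. Let the $A_i$ be consecutive arcs in Morton order, so that each dyadic cube of side $2^l$ cells occupies an arc of length $s_l=2^{dl}N^{-d}$. Put $L=\max\{1,\lceil d^{-1}\log_2n\rceil\}$ and use the proposal
$$q=\sum_{l=1}^La_l\,\mathcal N(0,s_l^2),\qquad a_l\propto2^{(l-L)/2}.$$

Say that a bond has level $l$ if the smallest dyadic cube containing it has side $2^l$ cells. At most $dN^d2^{-l}$ bonds have level $l$. If $l\le L$, then $q(z-z')\ge ca_l/s_l$ on $A_b\times A_b$, so $\Theta_b\le C2^{dl}/a_l$. Since $d\ge3$,
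$$N^{-d}\sum_b\theta_b\le C\sum_{l\le L}2^{-l}\,2^{(d/2-1/4)(l-L)}+C\sum_{l>L}2^{-l}\le C2^{-L}\le Cn^{-1/d}.$$

### C.3. Between Three and $d$ Latent Variables

Set
$$p=\lfloor n^{1/(2(d-1))}\rfloor,\quad r=p^{k-1},\quad L=p^{d-k},\quad m=\lceil(\sigma r)^{-1/k}\rceil,\quad N=rm^k.$$
Then $cn^\beta\le r\le1/\sigma$, $rL\le\sqrt n$, $L^{k-1}=r^{d-k}$, and $1/\sigma\le N\le2^k/\sigma$. Write $[r]=\{1,\dots,r\}$.

Group the cells into $m^{kd}$ cubical *boxes* of $r^d$ cells. Divide the torus into $(m^d)^k$ equal cubes, one for each box. Divide each of these cubes into $r^k$ cubical *blocks*, and each block into $L^k$ cubical *sites* of side $s=(m^drL)^{-1}$. Note that $Ls^k=N^{-d}$. Within a box, index the cells by $(a,a')\in[r]^k\times[r]^{d-k}$. The cell $(a,a')$ will be placed in block $a$.

Identify $[r]$ with $[p]^{k-1}$ along a snake path, so that consecutive integers differ in exactly one digit. Expand each of the $d-k$ entries of $a'$ in this way. Collect their $l$-th digits into a number $x_l\in[p]^{d-k}\cong\{0,\dots,L-1\}$. The map $a'\mapsto(x_1,\dots,x_{k-1})$ is a bijection, and adjacent values of $a'$ differ in exactly one $x_l$. Put
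$$x_k=x_1+\dots+x_{k-1}\pmod L,$$
and call the site $x=(x_1,\dots,x_k)$ of block $a$ the *center* of the cell.

Every axis-parallel row of $L$ sites in a block contains exactly one center, and we assign the row to that cell. Each cell thus owns a cross of $k$ perpendicular rows. Cut every site into $k$ equal slices, and give the $l$-th slice to the owner of the row in direction $l$ through that site. Each cell receives $kL$ slices of total volume $Ls^k=N^{-d}$. This defines the layout.

Call two slices adjacent if their sites coincide or share a face. The slices of one cell are connected under this relation. So are the $2kL$ slices of any bond inside a box, for the following reasons.

- If the two cells differ in $a_l$, they have the same center in neighboring blocks. Their rows in direction $l$ meet end to end.
- If they differ in $a'$, their centers $x,\tilde x$ differ only in one coordinate $l<k$ and in coordinate $k$. The row through $x$ in direction $l$ and the row through $\tilde x$ in direction $k$ share the site $(\tilde x_1,\dots,\tilde x_{k-1},x_k)$.

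Take $q=\mathcal N(0,s^2I_k)$. On a pair of adjacent slices, $q\ge cs^{-k}$. The average of $|v(z)-v(z')|^2$ over such a pair is therefore at most $Cs^{-k}$ times its integral against $q$ over that pair. Any two slices of the bond are joined by a simple path with at most $2kL$ steps. Cauchy–Schwarz along the path gives
$$o_b(v)^2\le CLs^{-k}\iint_{A_b\times A_b}|v(z)-v(z')|^2q(z-z')\,dz\,dz'.$$
As $s^{-k}=LN^d$, we obtain $\Theta_b\le CL^2$. At most $dN^d/r$ bonds join different boxes. Hence
$$N^{-d}\sum_b\theta_b\le\frac{CL}{\sqrt n}+\frac dr\le\frac Cr\le Cn^{-\beta}.$$

### C.4. Gaussian Latent Prior and ReLU Networks

Keep $n$ and $\sigma$ fixed. On $\mathbb R^k$, put $G_R(z)=G_0(Rz\bmod1)$ and divide the proposal increments by $R$. As $R\to\infty$, the density of $RZ\bmod1$ tends uniformly to one. So the generated law tends to $P_0$ in total variation, and hence in $W_1$. For each $y$, the law of $RZ_1\bmod1$ likewise tends to the posterior on the torus.

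The Metropolis ratio differs from the one on the torus only by the factor $\varphi_k(z')/\varphi_k(z)$. This factor tends to one in probability, because the increments tend to zero and the stationary densities are bounded by a fixed multiple of $\varphi_k$. Couple the two chains with common increments and acceptance variables. Their first $n$ outputs then agree with probability tending to one. The outputs are bounded, so the mean squared errors converge for each $y$. Dominated convergence transfers the averaged bounds to $G_R$ for large $R$.

Fix such an $R$. By Lusin's theorem and universal approximation, followed by clipping of the outputs, there are uniformly bounded ReLU networks converging to $G_R$ almost everywhere. Their generated laws converge in $W_1$, their latent posteriors converge in total variation, and their acceptance probabilities converge almost everywhere. All visited and proposed points have absolutely continuous laws, so the same coupling applies.

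The posterior means converge in both limits, and those of $G_0$ are the real posterior means. A network sufficiently far along the sequence therefore has $\varepsilon\le\varepsilon_0$ and satisfies both assertions of the theorem. ∎

## Appendix D. Proof of Theorem 3

*Proof.* We return to the notation of Appendix A. Shift the lattice $\ell\mathbb Z^k$ uniformly at random, and let $[z]$ be the lattice point nearest to $z$. Then $[z]-z$ has the law of $\ell V$. So there is a shift for which $\{z:|g(z)-g([z])|\le1\}$ has Gaussian measure at least $\frac12$. We fix this shift.

For $R\ge1$, let $\psi$ be a smooth probability density supported in $B(0,R\ell)$ with $\|\nabla\psi\|_1\le C/(R\ell)$. Put $A(y,w)=(\psi*j_y)(w)$. Let $\Gamma_w$ be the union of the balls $B(g([z]),2)$ over $z\in B(w,R\ell)$. There are at most $CR^k$ distinct such balls, so $|\Gamma_w|\le CR^k$. By the choice of shift, Hölder's inequality and the Sobolev inequality,
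$$c\le\int\int_{\Gamma_w}A(y,w)\,dy\,dw\le CR^{k/d}\iint|\nabla_yA|\,dy\,dw.$$

For fixed $y$, let $\nu(w)$ be the unit vector along $\nabla_yA(y,w)$, or zero where this gradient vanishes. Set $v(z)=\int\psi(w-z)\nu(w)\,dw$. Then
$$\int|\nabla_yA|\,dw=\int v\cdot\nabla j_y\,dz,\qquad |v|\le1,\qquad \mathrm{Lip}(v)\le\frac C{R\ell}.$$
In particular, $\mathcal E_y(v)\le C\min\{1,m^2/R^2\}$. Lemma 2 and $Q\le CS$ now give
$$c\,R^{-k/d}\le\big(1+n\min\{1,m^2/R^2\}\big)^{1/2}(\mathrm{Err}_n+\Delta).$$
The choices $R=1$ and $R=m\sqrt n$ yield
$$\mathrm{Err}_n+\Delta\ge c\,n^{-1/2},\qquad \mathrm{Err}_n+\Delta\ge c\,(nm^2)^{-k/(2d)}.$$
The geometric mean of the right-hand sides, with weights $\frac k{d+k}$ and $\frac d{d+k}$, is $c\,(nm)^{-k/(d+k)}$. ∎
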